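# THE ASSIGNMENT PROBLEM WITH REAL RATINGS, BY ALMOST LINEARLY MANY BEST RESPONSES

Claude

*Autonomous unpublished manuscript*

*Let the ratings of $n$ individuals in $n$ jobs be arbitrary real numbers, accessible through tables that name a best job, or a best individual, at changing prices. For every fixed $\varepsilon>0$, a randomized method finds an optimal assignment and a smallest adequate budget with an expected $O(n^{1+\varepsilon})$ table operations and real arithmetic operations. As a consequence, minimum-length bipartite matching in the plane takes expected time $O(n^{1+\varepsilon})$ on a real RAM with algebraic primitives.*

## 1. INTRODUCTION

Each of $n$ individuals has a rating $r_{ij}$ in each of $n$ jobs, and a one-to-one placement with the largest rating sum is sought. Call numbers $u_i,v_j$ with $u_i+v_j\ge r_{ij}$ an *adequate budget*. Kuhn [2] showed, for positive integer ratings, that the largest rating sum equals the least total of an adequate budget, and that finitely many zero-one problems yield both.

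The work in his method lies in finding the job that an individual prefers at given prices, and we take this as the unit of cost. A *table* holds a set of jobs with real prices. One operation inserts a job, deletes a job, or names, for a given individual, a job that maximizes rating minus price, together with that rating. Tables of individuals are defined in the same way. Any number of empty tables may be opened.

For real ratings the Hungarian Method takes $O(n^3)$ steps [5], or $n^2\operatorname{polylog}n$ table operations [6, 10, 18]. For integers up to $W$, scaling [7] gives about $n^{3/2}\log(nW)$ table operations [15]. The fast flow algorithms [20, 21, 25] read every rating and depend on its size. Shortest paths with real lengths can be found in almost linear time [23], but they form only a special case. Whether a subquadratic number of table operations suffices for real ratings is posed as an open problem in [22]. We show that an almost linear number does, whereas even one question to each individual takes $n$ operations.

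**THEOREM 1.** *Fix $\varepsilon>0$. For arbitrary real ratings, a randomized algorithm finds an assignment and an adequate budget whose total equals the rating sum. Its answer is always correct. It uses an expected $O(n^{1+\varepsilon})$ table operations and other steps. For positive integer ratings the budget consists of non-negative integers.*

A step is an arithmetic operation or comparison on real numbers, a memory access, or a random bit. We make no claim about bit complexity, and the constants are large.

Section 2 collects tools. Section 3 treats a sparse problem, which lets a budget pass over any number of orders of magnitude at once. Sections 4 and 5 reduce the general problem to it. Section 6 states the method, Section 7 counts its operations, and Section 8 gives an example.

Several ideas are borrowed. Descent along cuts comes from [21], and the rebuilding argument of Section 3 follows [20]. Lemma 3 adapts the trees of Räcke [13] and Mądry [14], and Lemma 4 is in the line of [16, 19]. Lemma 2 uses the rejection method of [4]. Sampling of constraints goes back to Clarkson [8], and the batches of Section 5 to [3].

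## 2. TOOLS

Fix a small $\gamma>0$ with $1/\gamma$ an integer, and let $n$ be large. The letter $\kappa$ denotes various quantities $n^{o(1)}$. Constants in $O(\gamma)$ are absolute, while $\kappa$ and all other constants may depend on $\gamma$. Logarithms have base 2.

Claims about random steps hold with probability $1-n^{-c}$ for any desired $c$, and only polynomially many such steps occur. Numbers of polynomial range are rounded by binary search. For an edge $e=vv'$ and vertex weights $w$, write
$$\partial y(e)=y_v-y_{v'},\qquad \operatorname{dev}_w(y)=\min_c\sum_v w(v)\,|y_v-c|.$$

Capacities lie between $n^{-O(1)}$ and $n^{O(1)}$. Graphs given to (A)–(C) below are padded to at least $n^\gamma$ edges and kept connected by edges of negligible capacity. We use six known results.

**(A)** Minimum-cost flow with polynomially bounded integer data, together with its dual, is solved in time $\kappa m$ on $m$ edges [20, 21].

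**(B)** Under edge insertions and deletions one can maintain, in amortized time $\kappa$, a tree that contains the vertices and has the following property. The minimum cut between any two disjoint vertex sets is at least as large in the tree as in the graph, and at most $\kappa$ times as large [21, Theorem 1.5].

**(C)** Let a graph with capacities $u$, and a vector $g$ of sum zero, undergo updates. Put $\|d\|=\sum_e u_e|\partial d(e)|$. A deterministic structure holds an implicit set $C$ and returns $g(C)$ and a number $\mathcal U\ge\|1_C\|$ such that
$$g(C)/\mathcal U\le\kappa^{-1}\min_d\,g\cdot d/\|d\|.$$
It can add $\tau1_C$, for $\tau\le1/\mathcal U$, to an implicit vector $y$ whose entries can be read. It then reports each edge on which $u_e\,\partial y(e)$ has changed by a preset $\xi$ since its insertion or last report. Amortized, a step produces $\kappa/\xi$ reports, and an operation or report takes time $\kappa$. See [21, Theorem 5.4], in the form of [24, Lemma 3.2].

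**(D)** For weights $w$ and lengths $l$, a spanning tree $T$ with $\sum_e w_e\operatorname{dist}_T(e)\le\kappa\sum_e w_el_e$ is found in time $\kappa m$ [12].

**(E)** In time $\kappa m$ one can sample a reweighted subgraph with $\kappa$ edges per vertex. It preserves each edge weight in expectation and every cut within a factor 2 [17].

**(F)** The pair maximizing rating minus both prices is maintained under insertions and deletions with $\kappa$ amortized table operations [9].

**LEMMA 1.** *Let a graph with vertex weights $w$ undergo updates, and let $\varphi\ge1/\kappa$. In amortized time $\kappa$ we can do one of two things.*

- *Find a partition into two sides of positive weight whose cut is at most $\varphi$ times the smaller weight. Either side can be listed in time $\kappa$ per vertex.*
- *Certify that $\operatorname{dev}_w(y)\le\kappa\sum_eu_e|\partial y(e)|$ for all $y$.*

PROOF. Root the tree of (B) at a weighted centroid. Use dynamic trees [11] to look for an edge whose capacity is at most $\varphi$ times the weight below it. Such an edge gives the partition.

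Suppose there is none. In any cut of the tree, the side avoiding the root lies below the cut edges, so the cut has capacity at least $\varphi$ times the smaller weight. The graph then has the same property with $\varphi/\kappa$. Integrate this over the level sets of $y$ on both sides of a weighted median. ∎

**LEMMA 2.** *With $\kappa$ table operations per update, the following query can be supported. Given an individual and a threshold, let $R$ be the set of stored jobs whose rating minus price reaches the threshold. Estimate $|R|$ within a constant factor, and draw each member of $R$ independently with a given probability $\rho\in(0,\frac12]\cup\{1\}$. The expected cost is $\kappa n^\gamma(1+\rho|R|)$. The same holds with the roles exchanged.*

PROOF. For each $l$ with $100\le2^l\le n^2$, choose $a=O(\log n)$ random maps of the jobs into $2^l$ buckets. Keep a table for each bucket.

Fix a set $R$ with $|R|\le2^l/100$. The chance that half of its $a|R|$ placements land in a bucket already occupied by $R$ is at most $5^{-a|R|}$. By a union bound, for all sets $R$ at once, the average fraction of buckets meeting $R$ lies between $\frac12\min(|R|/2^l,1/200)$ and $|R|/2^l$. One best response tells whether a bucket meets $R$. Testing $O(\log n)$ random buckets for each $l$ therefore estimates $|R|$.

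Keep such a counter at every node of a tree over the jobs, of degree $n^\gamma$ and depth $1/\gamma$. Descend by choosing children in proportion to their estimates. Each member of $R$ is reached with a known probability $\Omega(1/|R|)$. By rejection we make these probabilities equal, with a known common value $\Omega(1/|R|)$. A suitable Poisson number of trials then gives independent draws. If $\rho=1$, list $R$ by repeated best responses. ∎

## 3. THE SPARSE PROBLEM

Let a graph have capacities $u_e$ and real costs $a_e$. The *residual* of an edge under a potential $\pi$ is $\operatorname{res}_\pi(e)=\partial\pi(e)-a_e$. Put
$$\operatorname{opt}=\min_\pi\sum_e u_e|\operatorname{res}_\pi(e)|.$$
The sparse problem is to keep this sum small while the graph changes.

A fixed graph is easy. Make the residuals vanish on a spanning forest. The largest remaining residual $R$ is a signed sum of costs around a cycle, so $\operatorname{opt}\ge R\min u$. Round the residuals to multiples of $R/n^{O(1)}$. The rounded problem is dual to a minimum-cost circulation, so (A) gives a 2-approximation.

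The difficulty is that a single deletion may lower opt by an arbitrary factor. The next lemma removes it.

**LEMMA 3.** *Given $m$ edges and a number $q$, we can find in time $mn^{O(\gamma)}$ a potential $\pi$ with the following property. If some potential has $|\operatorname{res}|\le\tau$ on all but $q$ edges, then $|\operatorname{res}_\pi|\le n^{O(1)}\tau$ on all but $\kappa q$ edges.*

PROOF. Fix a potential $\pi'$ attaining the least such $\tau$, and call its exceptions *outliers*. We work with edge weights $w$, initially 1. We construct a random $\pi$ for which the edges with $|\operatorname{res}_\pi|>n^{O(1)}\tau$ have expected weight at most $\kappa$ times that of the outliers. Markov's inequality and the best of $O(\log n)$ trials then prove the lemma. Components are treated separately.

The *load* of a tree edge is the weight of the edges whose tree paths use it. Call a tree edge $f$ *overloaded* if $\operatorname{load}(f)>n^\gamma w_f$. Build $n^\gamma\lceil\log 2m\rceil$ trees in turn, as follows. Let $x_f$ be the sum of $\operatorname{load}(f)/w_f$ over the earlier trees in which $f$ is not overloaded. Let $p_f$ be proportional to $\exp(x_f/n^\gamma)$, with sum 1. Apply (D) with lengths $(p_f+1/m)/w_f$. The new tree satisfies
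$$\sum_f(p_f+1/m)\operatorname{load}(f)/w_f\le\kappa .$$
So it has at most $\kappa m/n^\gamma$ overloaded edges, and $\sum_f\exp(x_f/n^\gamma)$ grows by a factor of at most $1+\kappa/n^\gamma$. In the end every $x_f$ is at most $\kappa$ times the number of trees.

Choose one of the trees at random. Mark the ends of its overloaded edges and the branch points of the subtree joining them. If there are none, mark any one vertex. On each path between consecutive marks, delete an edge of least load. This leaves a forest rooted at the marks. The edges with exactly one end below a forest edge $f$ have weight at most $2\operatorname{load}(f)$.

Make the residuals vanish on the forest and contract it. Let the potential agree with $\pi'$ at the roots. The residual of $e$ is then a signed sum of $\pi'$-residuals, over $e$ and the forest edges having exactly one end of $e$ below them. So the contracted problem has threshold $n^{O(1)}\tau$, and the expected weight of its outliers has grown by a factor $\kappa$.

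Sparsify the contracted graph by (E) and recurse. There are $O(1/\gamma)$ stages. On return, remove from the sparsifier its outliers and its edges of large residual, and consider the components. Within a component, the computed and reference potentials differ by a constant, up to $n^{O(1)}\tau$. By (E), the edges of the contracted graph between components weigh at most twice the removed edges. This completes the induction. ∎

**LEMMA 4.** *Let a graph with $m$ edges undergo deletions. In total time $mn^{O(\gamma)}$ we can maintain a rooted forest of height $H=O(\log n)$, with the vertices as leaves, such that:*

*(a) the ends of each edge share a root, and each forest edge has capacity at least that of the edges whose paths use it;*

*(b) every $y$ extends to the forest with $\sum_f\operatorname{cap}(f)|\partial y(f)|\le\kappa\sum_eu_e|\partial y(e)|$;*

*(c) the path from any one vertex to its root, capacities included, changes $\kappa$ times in all.*

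PROOF. Keep nested partitions $P_0,\dots,P_H$. The first consists of singletons, and the others begin with one part. Each part has a node of the forest. When a part splits, the side with fewer vertices gets a new node. A part also gets a new node when it has lost half the vertices its node began with. Thus each vertex meets $O(\log n)$ nodes per partition.

For a node $C$, let $\operatorname{cap}(C)$ be the largest boundary capacity it has had, rounded up to a power of two if positive. This is the capacity of the edge to its parent. Let $d_i(v)$ be the largest value so far of $\operatorname{cap}(C)$ divided by the initial size of $C$, over the nodes $C\ni v$ of $P_i$.

Apply Lemma 1 inside each part of $P_i$, $i\ge1$, with weights $d_{i-1}+d_i$ and $\varphi=\log^{-4}n$. When a cut is found, split along it both this part and the parts below it.

Let $T_i$ be the capacity ever separated by $P_i$. Then $\sum_vd_i(v)=O(T_i\log n)$. Charge each cut to its lighter side under the final weights. A vertex is charged $O(\log n)$ times, so the cuts found in $P_j$ total $O(\varphi T_{j-1}\log^2n)$. Summing over $j\ge i$ gives $T_i\le T_{i-1}/2$. Hence $T_H=0$, which proves (a).

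Capacities of nodes only rise, so (c) follows. The time bound follows by always moving the side with fewer vertices.

For (b), give each part a weighted median $y_C$ of $y$. If $C\in P_i$ has parent $C'$, then
$$\operatorname{cap}(C)\,|y_C-y_{C'}|\le2\sum_{v\in C}d_i(v)\bigl(|y_v-y_C|+|y_v-y_{C'}|\bigr).$$
Sum this over all nodes and use the certificates of Lemma 1. ∎

Together these lemmas solve the sparse problem in the form that we need.

**THEOREM 2.** *Let a graph with at most $m\le n^2$ edges undergo $U$ updates, and let $\nu,\xi=n^{-O(\gamma)}$. A structure can hold a clock $t$, a potential $\tilde\pi$, and a readable vector that moves with velocity $\tilde\pi$. It advances the clock to a deadline or to its next internal event. It reports each edge by the time $u_e\int|\operatorname{res}_{\tilde\pi}(e)|\,dt$ has grown by $\xi$. With $O_0=\int\operatorname{opt}\,dt$,*
$$\int\sum_eu_e|\operatorname{res}_{\tilde\pi}(e)|\,dt\le\kappa\bigl(O_0+\nu(U+m)\bigr).\tag{1}$$
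*The events, reports and running time total $n^{O(\gamma)}(O_0+U+m)$, plus $\kappa$ per read or deadline. If no event is pending, all residuals vanish.*

PROOF. *Construction.* We keep graphs $G_0,G_1,\dots$, where $G_0$ is the given graph and $G_i$ has at most $m_i$ edges. Put $m_0=m$, $q_i=\lceil m_i/n^\gamma\rceil$ and $m_{i+1}=\kappa q_i$. The first stage with $m_i\le n^\gamma$ is the last, and there we recompute a 2-approximation after every update. There are $O(1/\gamma)$ stages.

Every other stage works in *periods* of $q_i$ updates. At the start of a period, apply Lemma 3 with $q=2q_i$ and *flag* the $\kappa q_i$ edges of largest residual. Edges inserted later are flagged too. The remaining edges form a graph $Z_i$ that only loses edges, and we apply Lemma 4 to it.

A period is divided into *rounds*. A round begins by computing a 2-approximation $\pi_i$ for $Z_i$, of value $T_i$, and by starting the next stage afresh. It ends when $T_i$ times its duration reaches $B_i=\nu q_i$.

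The graph $G_{i+1}$ consists of the flagged edges, with costs $a-\partial\pi_i$, and the forest paths from their ends to the roots, with cost zero. By Lemma 4(c) it receives at most $m_{i+1}$ updates per period.

The velocity of a vertex of $G_i$ is $\pi_i$ plus the velocity of its nearest ancestor in $G_{i+1}$, if it has one. By Lemma 4(a), the integrand in (1) is at most $\sum_iT_i$. Applying Lemma 4(b) to an optimal potential minus $\pi_i$ gives
$$\operatorname{opt}(G_{i+1})\le\kappa\bigl(\operatorname{opt}(G_i)+T_i\bigr).$$

*Rounds.* Call a round *poor* if $\operatorname{opt}(G_i)<T_i/8$ at some moment. In a poor round $\operatorname{opt}(Z_i)$ falls by a factor 4.

Let $R$ be the largest unflagged residual at the start of the period, so that $\operatorname{opt}(Z_i)\le n^{O(1)}R$. If $R>0$, Lemma 3 shows that every potential then has more than $2q_i$ residuals of size at least $R/n^{O(1)}$. Hence $\operatorname{opt}(G_i)\ge R/n^{O(1)}$ throughout the period, and only $O(\log n)$ of its rounds are poor.

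Let stage $i$ have $p_i$ periods and $r_i$ rounds, and put $O_i=\int\operatorname{opt}(G_i)\,dt$. Then
$$\int T_i\,dt\le B_ir_i\le8O_i+\kappa B_ip_i,\qquad p_{i+1}\le r_i+n^\gamma p_i.$$
Before the last stage, $B_{i+1}\le\kappa B_i/n^\gamma$. So $O_i+B_ip_i$ grows by a factor $\kappa$ per stage. This proves (1). A round costs $m_in^{O(\gamma)}$, which gives the time bound for rebuilding.

*Reports.* Stage $i$ uses the threshold $\xi_i=\xi/(16H)^i$. A flagged edge is reported when its copy is. A forest edge $f$ receives a credit $\xi_{i+1}/\operatorname{cap}(f)$ whenever it is reported or updated in $G_{i+1}$.

An edge $e$ of $Z_i$ is reported in four cases:

- its own term $u_e|\operatorname{res}_{\pi_i}(e)|$ has accumulated $\xi_i/2$;
- $u_e$ times the new credit of some edge on its path reaches $\xi_i/(8H)$;
- its path is rerouted;
- the round ends.

Heaps detect these events. Since $u_e\le\operatorname{cap}(f)$ along the path, no report is late. By Lemma 4(a), each credit causes $O(1)$ reports, amortized.

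*Reading.* A position is a term linear in $t$, plus the position of the nearest ancestor in $G_{i+1}$, plus offsets stored along the forest path. An offset is adjusted when its node changes parent, or enters or leaves $G_{i+1}$. All positions of a stage are written out when a round ends. ∎

## 4. THE GENERAL ASSIGNMENT PROBLEM

The vertices are now the individuals and jobs, and the pair $e=ij$ has cost $r_{ij}$. A potential $\pi$ stands for the budget $u_i=\pi_i$, $v_j=-\pi_j$. This budget is adequate when all residuals are non-negative.

We perturb the supplies as in [1]. Put $b_i=1+1/(2n)$ for each individual, $b_j=-3/2$ for the last job, and $b_j=-1$ for the other jobs. Every proper non-empty vertex set $C$ has $|b(C)|\ge1/(2n)$. So this transportation problem has an optimal solution $x^*$ supported on a spanning tree, with all values there at least $1/(2n)$.

Let $\pi^*$ be an optimal dual and put $c^*=\operatorname{res}_{\pi^*}\ge0$. These objects are used only in the analysis.

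The method holds a clock $t>0$ and a vector $Y$, which represent the budget $Y/t$. With $p=Y-t\pi^*$, the *slack* of a pair is
$$z_e=\partial Y(e)-t\,r_e=t\,c^*_e+\partial p(e).$$
Note that $b\cdot p=\sum_e x^*_ez_e$. If all slacks are positive and $b\cdot p\le n^2$, the tree pairs have slack at most $2n^3$. Hence:

**LEMMA 5.** *While all slacks are positive and $b\cdot p\le n^2$, any two entries of $p$ differ by at most $4n^4$, and no slack falls by more than $8n^4$ as $t$ increases.*

The following constants are used throughout:
$$J=2/\gamma,\quad k^*=7/\gamma^2,\quad \theta_s=n^{\gamma^2s},\quad \rho(j)=n^{\gamma j-2},\quad K=n^{5\gamma},\quad D=n^{9\gamma}.$$
Thus $\rho(J)=1$ and $\theta_k/\theta_{k-J}=n^{2\gamma}$.

### Links

A few pairs, called *links*, are stored explicitly. Each has a *gauge* $g_e>0$ that can only be raised.

Let $\delta=n^{-O(\gamma)}$ be a power of two, fixed in Section 7. Put $\psi(x)=1$ for $x\le2$, $\psi(x)=(x/2)^{\log\delta}$ for $2\le x\le4$, and $\psi(x)=\delta$ for $x\ge4$. Define the *force* of a link and the *energy* by
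$$f_e(z)=\frac{\psi(z/g_e)}z+\frac{\delta\,\theta_{-J}}{z^2},\qquad \Phi=b\cdot p+\sum_{\text{links}}\int_{z_e}^{2n^9}f_e(z)\,dz .$$

Each link has a recorded slack $\bar z_e$ with $|z_e-\bar z_e|\le2\zeta\bar z_e$, where $\zeta=1/\kappa$ is small. Put $\bar f_e=f_e(\bar z_e)$. A link is dropped when $\bar z_e>n^9$. By Lemma 5 its slack then stays above every threshold used below.

A link is *firm at level $k$* if $\bar z_e\le\min(g_e,\theta_k)$. In that case $\bar f_e\ge1/\theta_k$.

Each vertex has a *base weight*
$$W(v)=1+\bigl(F(v)+P(v)\bigr)/D.$$
Here $F(v)$ counts the links at $v$ that have ever been firm, and $P(v)$ is a running maximum defined in Section 5. Until Section 7 we assume that $\Phi\le n^2$ and $\sum_vW(v)\le n^2$.

### Pieces

A *piece* is a vertex set $X$ with a level $k\in\{0,\dots,k^*\}$ and weights $W_X$. A link is *firm in $X$* if its ends lie in $X$ and it is firm at that level.

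A new piece of positive level is given one child on the next level down, with the same vertices and weights, and so on to level 0. Weights are raised whenever necessary to stay at least those of the parent. At the top level they stay at least the base weights. Initially there is one top piece, containing every vertex.

Form a graph on $X$ as follows. Each link firm in $X$ has capacity $1/K$. Each child $X'$ contributes a weightless hub, joined to every $v\in X'$ with capacity $W_{X'}(v)$. Apply Lemma 1 to this graph with
$$\varphi=1/(\Lambda\log^2n),\qquad\Lambda=2^{\sqrt{\log n}}.$$
The pieces are *settled* when no cut is found in any of them.

When a cut is found, $X$ is *split*. Let $A$ be the set of vertices on the lighter side. Let $S$ be the set of vertices that have a cut edge to a hub, so that $W_X(S)\le\varphi W_X(A)$.

1. Create a sibling of $X$ on $A\cup S$, with new descendants.
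2. Remove $A\setminus S$ from $X$ and its descendants.
3. Multiply the weights on $S$ by $\Lambda$ in both pieces, and those on $A\setminus S$ by $1+1/\log^2n$.

The pairs between $A\setminus S$ and $X\setminus(A\cup S)$ are *separated* by the split.

A piece of level 0 *watches* all its pairs. A higher piece watches the pairs separated by splits of its children, for as long as it contains both ends.

**LEMMA 6.**

*(a) Each vertex lies in at most $\kappa$ pieces over the whole run. Let $\mathcal W$ be the sum, over all pieces and all their vertices, of the last weight held. Then $\mathcal W\le\kappa\sum_vW(v)$.*

*(b) Every pair in a piece is watched by that piece or by a descendant. The pairs separated by a split of $X$ were watched by $X$ itself, and at most $KW_X(A)$ of them were firm in $X$.*

*(c) When the pieces are settled, every $y$ satisfies*
$$\operatorname{dev}_{W_X}(y)\le\frac\kappa K\sum_{e\text{ firm in }X}|\partial y(e)|.$$

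PROOF. (a) Consider all the children that one piece ever has, or all the top pieces. Argue up to the first moment at which their total weight exceeds $n^3$. The resulting bound shows that this moment never comes.

The copies of one vertex form a tree along which weight never falls. A path in this tree has $O(\sqrt{\log n})$ branchings and $O(\log^3n)$ other moves. So the vertex has $\kappa$ copies. The initial weight and the raises from above therefore total at most $\kappa$ times the parent's last weights.

Now consider $\sum W_X(X)\log W_X(X)$ over the living children. Merely partitioning $X$ would lower it by at least $W_X(A)$. The duplications and multiplications add weight at most $3W_X(A)/\log^2n$. So a split lowers the sum by at least $W_X(A)/2$, while a raise by $x$ adds $O(x\log n)$. This bounds $\sum W_X(A)$, and with it all the weight created. There are only constantly many levels.

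(b) A split leaves each pair in the old piece, places it in the new one, or separates it. This gives the first claim by induction.

The hubs of a vertex of $A\setminus S$ all lie on its side of the cut, and the same is true of a vertex outside $A\cup S$. So a separated pair lay in no child, and $X$ watched it. The firm ones crossed the cut, each with capacity $1/K$.

(c) Give each hub a weighted median of $y$, apply Lemma 1, and use induction on the level. A link firm in a descendant is firm in $X$, and by (a) it is counted $\kappa$ times. ∎

## 5. QUOTES AND INSPECTIONS

The entries of $Y/t$ change constantly, so they cannot serve as prices in tables. Each piece uses prices that change rarely.

Let $X$ have level $k$ and at least two vertices. Put $\eta=\theta_{k-J}/200$, and let $w_v$ be $W_X(v)$ rounded up to a power of two. Each $v\in X$ has a real *quote* $\alpha_v$ and a *label*
$$\ell_v=Y_v-t\alpha_v-Y_X .$$
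Here $Y_X$ is the position of an extra vertex, the *center* of $X$.

A recorded label $\bar\ell_v$, a multiple of $\eta$, is kept within $3\eta$ of $\ell_v$. The estimate
$$\tilde z_e=t\operatorname{res}_\alpha(e)+\partial\bar\ell(e)$$
is then within $6\eta$ of $z_e$. A new piece provisionally takes $\alpha=Y/t$ and zero labels.

### Quotes

Quotes are computed only when the pieces are settled. A *walk* has $h$ steps. In a step it leaves $v$ along each firm link with probability $1/(2Dw_v)$, and otherwise stays. Its stationary distribution is proportional to $w$. By Lemma 6(c) its conductance is at least $1/(2D)$.

Choose $h=\Theta(D^2\log n)$ so that, from any start, the endpoint distribution is pointwise within a factor 2 of stationary. If $w_v$ walks start at each $v$, every link is traversed at most $h/D$ times in expectation. Given a value at the end of a walk, making the residuals along it vanish in turn *carries* that value to its start.

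The piece works in *phases*. Let $w$ be its total weight when a phase begins, and put $q=w/h^3$. Form $O(\log n)$ candidate potentials. For each, choose a stationary root, and carry the value 0 to every vertex along a walk conditioned to end at that root. Such walks are sampled by dynamic programming. Add $Y/t$ as one more candidate.

For a candidate, let $R$ be the least number such that at most $10qh$ firm links have $|\operatorname{res}|>R$. Let $\alpha^0$ be a candidate with the least $R$. Place a new center at a weighted median of $Y-t\alpha^0$.

To *quote* $v$, run $w_v\lceil\log^2n\rceil$ walks from it and carry $\alpha^0$ back along each. Let $\alpha_v$ be the median of the results, and record the label.

Every vertex is quoted when a phase begins. At that moment, a vertex with $|\alpha_v-\alpha^0_v|\le hR$ and $|Y_v-t\alpha^0_v-Y_X|\le8h\theta_k$ takes $\alpha^0_v$ as its quote instead. It is called *original* until it is quoted again.

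A new quote for $v$ is *requested* in three cases:

- its label is found to be at least $2\eta$ from the record;
- $w_v$ rises;
- a tenth of its walks use a link that has ceased to be firm in $X$.

Vertices quoted together form a batch. Apart from the first batch of the phase, two batches whose nominal weights have the same binary order are merged, and their remaining members are quoted again. Nominal weights add. Thus there are $O(\log n)$ batches, and each request causes $O(\log n)$ quotes of its vertex.

Count one *change* for each link that becomes or ceases to be firm in $X$, and for each unit of weight added or removed. The phase ends after more than $q$ changes, or when the non-original vertices weigh more than $w/100$.

**LEMMA 7.** *When no request is pending, $|\ell_v|\le12h\theta_k$ for all $v\in X$. Moreover, for a constant $c$ depending only on the phase,*
$$\sum_{v\in X}w_v|\alpha_v-\pi^*_v-c|\le h^6\sum_{e\text{ firm in }X}c^*_e.\tag{2}$$
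*The total weight quoted, and the time, are at most $n^{O(\gamma)}$ times the sum of the initial weight, the changes, and the weight of the requests caused by labels.*

PROOF. At the start of the phase, let $\tau\ge0$ be least such that at most $2q$ firm links have $c^*_e>\tau$. Call these links *dear*. Throughout the phase, the sum on the right of (2) is at least $q\tau$.

Averaged over the root, a conditioned walk is at most twice as likely as an unconditioned one. So in a random candidate, the vertices whose walks use a dear link have expected weight at most $4qh/D$. They meet at most $4qh$ firm links in expectation. Every other link that is not dear has $|\operatorname{res}|\le(2h+1)\tau$. Hence $R\le(2h+1)\tau$. The candidate $Y/t$ also gives $tR\le2\theta_k$.

A stationary walk meets a dear link, or one with residual above $R$, with probability $O(1/h)$. Along any other walk, $\alpha^0-\pi^*$ changes by at most $h(R+\tau)$, and $Y-t\alpha^0$ by at most $4h\theta_k$. The two ends of a walk are nearly independent. So for some $c$, all but an $O(1/h)$ fraction of the weight satisfies
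$$|\alpha^0_v-\pi^*_v-c|\le h(R+\tau),\qquad|Y_v-t\alpha^0_v-Y_X|\le8h\theta_k.$$
By Markov's inequality and a Chernoff bound, all but an $O(1/h)$ fraction is also original.

Original vertices keep the second inequality, with 9 in place of 8, throughout the phase. So whenever $v$ is quoted, nine tenths of its walks end at a vertex satisfying both inequalities. Each firm link has slack at most $2\theta_k$, so the median label is at most $11h\theta_k$ in absolute value. This gives the first claim.

At any later moment, consider the walks of $v$ that ended well and are still firm. On each side of the median they make up at least three tenths of its walks. Therefore $|\alpha_v-\pi^*_v-c|$ is at most $2h(R+\tau)$ plus a constant times the mean $c^*$-length of its firm walks.

Each batch traverses each link at most $\kappa h$ times, by a Chernoff bound. Multiplying by $w_v$ and summing now gives (2). The same bound shows that the loss of one firm link causes requests of weight $\kappa h$, amortized. Finally, a phase costs $n^{O(\gamma)}w$, which is paid for by the changes or requests that end it. ∎

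### Inspections

Links are created by two operations.

To *inspect* $v$ in $X$, do the following for each $s$ with $k-J\le s\le k$. Draw, with probability $\rho(k-s)$, each pair at $v$ that is watched by $X$ and has $\tilde z_e\le\theta_s$. A drawn pair with $z_e\ge\theta_s/25$ becomes a link with gauge at least $\theta_s/100$.

When a piece of level $k-1$ splits, we *lift* the separated pairs. We make the same draws among them, at the rates $\rho(k-s)$, using the estimates of the splitting piece. Now every drawn pair becomes a link with gauge at least $\theta_s/100$, whatever its slack.

The *mass* of either operation is its expected number of draws. We let $P(v)$ be the largest estimate, from Lemma 2, of the mass of an inspection of $v$.

To carry out the draws, number the splits of each child. For a vertex $v$, consider the splits at which $v$ remains outside $A\cup S$, counting future splits provisionally. They form $O(\sqrt{\log n})$ intervals. Cut these into dyadic intervals, and revise them whenever $v\in A\cup S$.

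Each dyadic interval now has two vertex sets: those removed during it, and those that list it. The separated pairs are exactly the pairs between two such sets, and every vertex lies in $\kappa$ of the sets.

Divide each of these sets, and the piece itself, by recorded label. Store each class by Lemma 2, with prices given by the quotes. By Lemma 7 there are $n^{O(\gamma)}$ classes, and in each of them $\tilde z_e\le\theta_s$ is a threshold query. So an inspection costs $n^{O(\gamma)}(1+\text{mass})$, and a lift costs $n^{O(\gamma)}(|A\cup S|+\text{mass})$.

Every newly quoted vertex is inspected. A slack may also fall because $\operatorname{res}_\alpha(e)$ is negative, and this calls for one more rule. Call a pair of $X$ *sinking* if $t\operatorname{res}_\alpha(e)\le-\eta$, and put $\chi=\eta/(24h\theta_k)$.

A *check* is due when some pair is sinking and $t$ is at least $1+\chi$ times the time of the previous check, if there was one. It finds a maximal multiset of sinking pairs that uses each $v$ at most $w_v$ times. It then inspects the vertices used exactly $w_v$ times. By (F), the multiset is found with $\kappa$ operations per inspected vertex, and the time of the next check is known.

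**LEMMA 8.** *The draws can be coupled with independent uniform numbers $\omega(e,s)\in[0,1]$ so that the following always holds. Suppose that $e$ is watched at level $k$, that $k-J\le s\le k$, that $z_e\le\theta_s/4$, and that $\omega(e,s)\le\rho(k-s)$. Then $e$ is a link with gauge at least $\theta_s/100$.*

PROOF. Count only those trials for $(e,s)$ whose success would give this gauge. Suppose that all of them so far have failed, and that the largest rate was $\rho'$. Then $\omega(e,s)$ is uniform on $(\rho',1]$. Let a trial at rate $\rho$ succeed if $\omega(e,s)\le\rho$, and otherwise with the extra probability needed to make the total $\rho$. It now suffices to show that a counted trial has been made at a sufficient rate.

First, a watched slack falls by at most $14\eta$ after its last inspection or lift, at time $t_0$. The quotes have not changed since then, and the labels account for at most $12\eta$. The remaining term is $(t-t_0)\operatorname{res}_\alpha(e)$. If $e$ is not sinking, this is at least $-\eta$.

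Otherwise the last check took place at some $t'\ge t/(1+\chi)$. If $t'>t_0$, then $e$ was not sinking at $t'$, and the term is at least $-2\eta$. If $t'\le t_0$, the term is at least $-\eta$, because a positive slack gives $t\operatorname{res}_\alpha(e)\ge-24h\theta_k$.

Now take the first moment at which this piece watches $e$ with $z_e\le\theta_s/4$. If the piece was already watching $e$, the preceding inspection or lift found $\theta_s/4<z_e<\theta_s/2$ and made a counted trial. If watching begins with a lift, the lift makes the trial.

There remains a new piece of level 0. At the very start all slacks exceed $\theta_0$, as arranged in Section 6. At a later creation, $e$ was just watched at some level $k'$, by Lemma 6(b). If $s\ge k'-J$, apply the claim at that level, where the rate is no smaller. If not, apply it with the index $k'-J$, where the rate is 1. ∎

## 6. THE METHOD

We now assemble the parts. The structures of (C) and Theorem 2 hold the same graph, which has two kinds of edges.

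- Each link has capacity $\bar f_e$ and cost $r_e$.
- For each vertex $v$ of a piece of level $k$, a *probe* joins $v$ to the center. It has capacity $\lambda w_v/\theta_k$ and cost $\alpha_v$, where $\lambda=h^{-7}$.

The vector $Y$ is its initial value plus the vectors of the two structures. The vector given to (C) is
$$g=b-\sum_{\text{links }ij}\bar f_{ij}(1_i-1_j),$$
and it is zero at the centers.

Both structures use the threshold $\xi=\min(\zeta\delta/5,\ \lambda n^{-2\gamma}/1000)$. This keeps the recorded slacks and labels as accurate as stated. Let $\kappa_0$ be the approximation factor of (C), and let $\sigma=1/\kappa$ be small.

To begin, find the largest rating, and read the diagonal and the last column. Choose $t>0$ so that $t$ times each of these numbers is at most 1 in absolute value. Put $Y=3$ on individuals and $Y=0$ on jobs. All slacks are then at least 2. Also $b\cdot p=O(n)$, since the diagonal and last column carry a feasible transportation plan. Now alternate two routines.

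**Routine I (repair).** Record afresh each reported link whose slack has changed by $\zeta\bar z_e$. Test the label of each reported probe. Then repeat the following until nothing remains to be done.

1. Update the weights, and split and lift until the pieces are settled.
2. Begin any new phases, serve the requests, and inspect the quoted vertices.
3. Make the checks that are due.

**Routine II (move).** Exactly one of three cases occurs.

- *Case a.* If $g(C)/\mathcal U\le-\sigma/\kappa_0$, add $(\xi/\mathcal U)1_C$ to $Y$.
- *Case b.* Otherwise, if an internal event or a check lies ahead, advance the clock to the first one.
- *Case c.* Otherwise stop. Return a perfect matching among the links, and a potential whose residuals vanish on them.

**LEMMA 9.** *All slacks stay positive, and those of links stay above $n^{-O(1)}$. In Case c the answer exists and is optimal.*

PROOF. Argue up to the first moment at which a slack would vanish. By Lemma 8 with $s=k-J$, a watched pair is a link by the time its slack reaches $\theta_{k-J}/4$. The second term of the force, with $\Phi\le n^2$, keeps the slack of a link above $n^{-O(1)}$.

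An unwatched pair was separated at the top level. If it is not a link, its slack has exceeded $n^6$, and Lemma 5 applies. This proves the first sentence.

It follows also that the links connect all vertices when the pieces are settled. Indeed, each pair of the optimal tree is a link or lies in a top piece, and pieces are connected by Lemma 6(c).

Given a vector $d$ on the vertices, extend it to the centers by weighted medians. By Lemma 6(c) and connectivity, the probes and the negligible edges each contribute no more to $\|d\|$ than the links do. So in Cases b and c,
$$|g\cdot d|\le3\sigma\sum_{\text{links}}\bar f_e|\partial d(e)|.\tag{3}$$

Suppose that the links violate Hall's condition. Let $d$ be the indicator of a deficient set of individuals together with its neighbors. Then $g\cdot d\ge\frac12+\sum\bar f_e|\partial d(e)|$, contrary to (3). So the links contain a perfect matching, and (A) finds one.

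In Case c the velocity $\tilde\pi$ has zero residual on every link. A spanning tree of links therefore determines it up to a constant. The clock could run forever with all slacks positive, so $\tilde\pi$ is an adequate budget. It is tight on the matching, and hence both are optimal. ∎

## 7. THE COUNT OF OPERATIONS

Consider any initial segment of the run, and define:

- $I=\int\sum_{\text{links}}\bar f_ec^*_e\,dt$;
- $M$, the sum of $I$, the integral in (1), and $\xi$ for each step of Case a;
- $N$, the initial energy plus all increases caused by new links and raised gauges;
- $L$, the number of draws in lifts;
- $F$, the number of changes of firmness.

Thus $M$ bounds all movement across links and probes, weighted by capacity.

**LEMMA 10.** *$M\le\kappa\bigl(N+\nu(U+m)\bigr)$, and $\Phi$ obeys the same bound.*

PROOF. The logarithmic derivative of a force, with respect to $\log z$, is $O(\log n)$. So $\zeta$ can be chosen to keep every force within a factor $1\pm\sigma/(4\kappa_0)$ of its record. A step of Case a then lowers $\Phi$ by at least $\sigma\xi/(2\kappa_0)$.

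During an advance put $d=\tilde\pi-\pi^*$. Then
$$\frac{d\Phi}{dt}=\Bigl(b-\sum f_e(1_i-1_j)\Bigr)\cdot d-\sum f_ec^*_e .$$
By (3),
$$\frac{d\Phi}{dt}\le4\sigma\sum\bar f_e\bigl(|\operatorname{res}_{\tilde\pi}(e)|+c^*_e\bigr)-\tfrac12\sum\bar f_ec^*_e.$$

Extend $\pi^*$ by giving each center the value $-c$ from (2). Since $\lambda=h^{-7}$, inequality (2) and Lemma 6(a) give $\operatorname{opt}\le2\sum\bar f_ec^*_e$. Hence $O_0\le2I$.

Take $\sigma$ small against the factor in (1). The advances then change $\Phi$ by at most $-I/4+\nu(U+m)$ in all. Since $\Phi\ge0$, the lemma follows. ∎

The next lemma is the central point. A split crosses few firm links, and we must deduce that its lift draws few pairs. The run depends on the draws, but it has too short a description to exploit them.

**LEMMA 11.**
$$L\le\kappa\bigl(n^{7\gamma}\mathcal W+n^{-\gamma}M\bigr),\qquad\sum_vP(v)\le\kappa n^\gamma(F+\mathcal W+M).$$

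PROOF. *Describing the run.* All movement takes place while the pieces are settled. By Lemma 6(c), each movement $dp$ satisfies, in a piece $X$ of level $k$,
$$\operatorname{dev}_{W_X}(dp)\le\frac{\kappa\theta_k}K\sum_{\text{links in }X}\bar f_e\,|\partial\,dp(e)|.$$
During an advance, $|\partial\,dp(e)|\le(|\operatorname{res}_{\tilde\pi}(e)|+c^*_e)\,dt$. So the sums on the right total at most $\kappa M$ over all pieces.

In each piece, subtract the minimizing constant from every movement. Round the resulting position of each vertex to a multiple of $\theta_{k-J}/4$, and round it afresh whenever it has moved that far. Using these positions for $p$ gives numbers $\hat z_e$ within $\theta_{k-J}$ of the slacks.

Write down, in order, the pieces, their splits, and all these roundings. For each $v$, also note the inspection that attains $P(v)$. At each split and noted inspection, record the place of $t$ among the $n^{O(1)}$ values at which a comparison $\hat z_e\le3\theta_s$ can change. This *description* has
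$$T\le\kappa\bigl(\mathcal W+n^{2\gamma}M/K\bigr)$$
entries of $O(\log n)$ bits each.

Below, each description determines two lists of tests of the form $\omega(e,s)\le\rho$. By Lemma 6(a), each $\omega(e,s)$ occurs at most $\kappa$ times in a list. For a fixed list with this property and with total rate $\mu$, fewer than $\mu/2$ tests succeed with probability at most $\exp(-\mu/\kappa)$. Take a union bound over the $n^{O(T)}$ descriptions of each length. Then, for the actual run,
$$\mu\le2\,(\text{successes})+\kappa T.\tag{4}$$

*Lifts.* Consider a lift from level $k-1$. The indices $s\ge k-1$ contribute mass at most $|A|$. For every other $s$, and every separated pair with $\hat z_e\le3\theta_s$, list the test
$$\omega(e,s+1)\le\rho(k-2-s).$$
This covers every pair the lift can draw, at $n^{-2\gamma}$ times its rate.

Such a pair has $z_e\le4\theta_s\le\theta_{s+1}/200$. If its test succeeds, Lemmas 6(b) and 8 show that it was firm in the splitting piece. By Lemma 6(b) there are at most $\kappa K\mathcal W$ successes in all.

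By (4), the lifts have total mass at most $\kappa n^{2\gamma}(K\mathcal W+T)$. The number of draws is at most twice the mass plus $\kappa$, by the Chernoff bound for adapted trials. This is the first claim.

*Inspections.* For each noted inspection, the index $s=k$ contributes mass at most 1. For $s<k$, and every watched pair at $v$ with $\hat z_e\le3\theta_s$, list the test $\omega(e,s+1)\le\rho(k-1-s)$. A success again gives a firm link, so there are at most $\kappa F$ successes. Now (4) gives the second claim. ∎

**LEMMA 12.** *Let $E$ be the total weight quoted or inspected, plus the number of all draws. Then $F\le\kappa(M+L)$ and $E\le n^{C\gamma}(M+F+L+\mathcal W)$, where the absolute constant $C$ does not depend on the choice of $\delta$ or $\nu$.*

PROOF. An inspection makes no link firm, because any gauge it sets is at most a quarter of the slack. Apart from lifts, firmness changes only when a link with $\bar z_e\le2g_e$ is recorded afresh. Such a link has $\bar f_e\bar z_e\ge1$, so it has contributed at least $\zeta$ to $M$. This bounds $F$.

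A request caused by the label of $v$ has contributed at least $\lambda w_v\eta/\theta_k$ to $M$. The changes total at most $\kappa(F+D\mathcal W)$. Lemma 7 now bounds the weight quoted.

A check inspects weight at most twice the size of its multiset. Consider a pair of that multiset, at time $t$. Suppose that one of its ends is quoted or removed before time $(1+\chi)t$, or that the segment ends by then. Charge the pair to the weight of an end concerned. Since checks are spaced by the factor $1+\chi$, each such event is charged by $O(1)$ checks.

Otherwise the quotes of the pair persist. Since $c^*_e\ge0$, the errors $|\alpha_v-\pi^*_v-c|$ of its ends sum to at least $\eta/t$ throughout. So the pair contributes at least $\chi\eta$ to the integral of the left side of (2). There are at most $n^{O(\gamma)}I$ such pairs.

Finally, an inspection of $v$ has mass $O(DW(v))$ once $P(v)$ has been updated. The increases of weight that this causes are counted in $\mathcal W$. ∎

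PROOF OF THEOREM 1. A draw in a lift adds $O(\log n)$ to $\Phi$. A draw in an inspection adds $O(\delta\log n)$. Choose $\delta\approx n^{-(C+1)\gamma}$. Lemmas 11 and 12 then give
$$N\le\kappa\bigl(n+n^{7\gamma}\mathcal W+n^{-\gamma}M\bigr).$$

Each fresh record of a link caused by a report contributes at least $\zeta\delta$ to $M$. So $U\le\kappa(M/\delta+E)$. Choose $m=n^{1+(C+8)\gamma}$ and $\nu=n^{-(C+8)\gamma}$. Lemma 10 becomes
$$M\le\kappa\bigl(n+n^{7\gamma}\mathcal W+n^{-\gamma}M\bigr),$$
and so $M\le\kappa(n+n^{7\gamma}\mathcal W)$.

By Lemmas 6(a), 11 and 12,
$$\mathcal W\le\kappa\bigl(n+n^{-8\gamma}(F+\mathcal W+M)\bigr)\le\kappa\bigl(n+n^{-\gamma}\mathcal W\bigr).$$
Therefore
$$\mathcal W\le\kappa n,\qquad M,\ N,\ F,\ L,\ \Phi\le\kappa n^{1+7\gamma}.$$

We have assumed that $\Phi\le n^2$, that $\sum_vW(v)\le n^2$, and that the graph has at most $m$ edges. The argument applies equally through the first single insertion, update or movement that would violate one of these assumptions. Its conclusion shows that no such event occurs.

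Every pass through Routine II is a step of Case a, an internal event, a check, or the stop. Each of these has been bounded by $n^{1+O(\gamma)}$, and so has all the work of Routine I. The method therefore stops within that many operations, and Lemma 9 applies. Choose $\gamma$ small against $\varepsilon$.

To remove the chance of error, verify the budget with $n$ best responses and compare its total with the rating sum. Restart if this test fails or if the bound on operations is exceeded.

For positive integer ratings, the budget is tight on a connected graph, so its entries differ by integers. Shift it so that $\min_jv_j=0$. It is then integral and non-negative. ∎

We thus have the following answer to the General Assignment Problem.

> *For arbitrary real ratings, the largest rating sum equals the least total of an adequate budget. For each fixed $\varepsilon>0$, both are found with an expected $O(n^{1+\varepsilon})$ table operations and arithmetic steps.*

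## 8. AN EXAMPLE

Let the individuals and jobs be points of the plane with arbitrary real coordinates, and let $r_{ij}$ be minus their Euclidean distance. A table is then an additively weighted nearest-neighbor structure.

Kaplan, Mulzer, Roditty, Seiferth and Sharir [18] give such a structure with polylogarithmic expected amortized cost. They use it to solve this problem in time $n^2\operatorname{polylog}n$. We work in their model, a real RAM with algebraic primitives of constant degree, and break ties by the usual symbolic perturbation.

**COROLLARY.** *In this model, for every fixed $\varepsilon>0$, an exact minimum-length perfect matching between two sets of $n$ points in the plane can be found in expected time $O(n^{1+\varepsilon})$.*

No assumption is made on the spread or the distribution of the points.
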